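# THREE VECTORS CONTROL THE OPTIMIZED HANDICAP: A POLYNOMIAL SMOOTHING ALGORITHM FOR A CLASS OF NON-MONOTONE LCPs OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Polynomial bounds for non-monotone linear complementarity problems are usually stated in terms of the handicap, which the Cartesian $P$-property does not control. We prove that, for every linear map with $m$ blocks and finite handicap, the best handicap attainable by block scaling is $O(m^6(1+\kappa_3)^3)$. Here $\kappa_3$ is the best handicap attainable when the scaling only has to serve three vectors at a time. No such bound holds with two vectors. We then give a smoothing Newton algorithm that learns a scaling while it runs. For Cartesian $P$-maps over any symmetric cone, its iteration count is polynomial in $\kappa_3$, the rank and a logarithmic condition measure. If three parallel copies of the map have the Cartesian $P_0$-property, it reduces the regularized CHKS residual below $\varepsilon$ in polynomially many iterations, with no assumption on the handicap or the solution set.

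**Key words:** *symmetric cone complementarity problem, Cartesian $P_0$-property, handicap, smoothing algorithm, polynomial complexity*

**Mathematics Subject Classification:** *90C33, 90C60, 65K05*

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ be a product of Euclidean Jordan algebras, with cone of squares $\mathcal K$, unit $e$ and rank $r$. Given a linear map $M:\mathcal J\to\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) asks for a pair $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad y=Mx+q,\quad \langle x,y\rangle=0. \tag{1.1}$$

When every $\mathcal J_i=\mathbb R$, this is the ordinary LCP. Put

$$p_i(x):=\langle x_i,(Mx)_i\rangle,\qquad p_i^\pm(x):=\max\{\pm p_i(x),0\}.$$

The map $M$ has the *Cartesian $P_0$-property* if every $x\ne0$ has a block with $x_i\ne0$ and $p_i(x)\ge0$. It has the *Cartesian $P$-property* if every $x\neq0$ has a block with $p_i(x)>0$; see [2, 6]. In the latter case $\max_i p_i(x)\ge\gamma\|x\|^2$ for some $\gamma>0$, which we call a *modulus* of $M$.

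Lu and Huang [10] extended smoothing Newton methods to the Cartesian $P_0$ class. Tang, Zhou and Fang [14], who also allow nonlinear maps, use the regularized Chen–Harker–Kanzow–Smale (CHKS) function

$$\phi(\mu,x,y)=x+y-\sqrt{(1-2\mu)^2(x-y)^2+4\mu^2e}$$

and apply Newton's method to the residual

$$H(\mu,x,y)=\big(\ln(1+\mu),\ Mx+q-y,\ \phi(\mu,x,y)\big). \tag{1.2}$$

These analyses do not bound the number of iterations. Polynomial bounds for smoothing methods are known for monotone LCPs [17] and for symmetric cone programming [4]. Beyond monotone problems, the standard interior-point bounds [9, 11, 16] depend on the first of the following quantities.

**Definition 1.1.** Let $\kappa\ge0$. A weight $w\in\mathbb R^m_{++}$ is *$\kappa$-admissible* for $x$ if

$$\sum_i w_ip_i^-(x)\le(1+4\kappa)\sum_i w_ip_i^+(x). \tag{1.3}$$

(a) The *handicap* is the least $\kappa$ for which $w=(1,\dots,1)$ is $\kappa$-admissible for all $x$.

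(b) The *optimized handicap* $\kappa^*$ is the infimum of those $\kappa$ for which one weight is $\kappa$-admissible for all $x$.

(c) The number $\kappa_k$ is the infimum of those $\kappa$ for which any $k$ vectors have a common $\kappa$-admissible weight.

For the ordinary LCP, E.-Nagy and Végh [5] introduced $\kappa^*$ and obtained a running time polynomial in $\kappa^*$ and the input size. Their algorithm searches for a weight by the ellipsoid method. Ma, Végh and Vladu [12] reduced the dependence on the handicap to its square root.

This leaves a basic question: does any sign condition of $P$-type force $\kappa^*$ to be polynomial? The Cartesian $P$-property does not. It tests one vector at a time and gives $\kappa_1=0$, yet $\kappa^*$ is unbounded on $3\times3$ $P$-matrices [5, Proposition 1.6]. We show that testing three vectors at a time is enough.

**Definition 1.2.** The map $M$ has the *triple $P_0$-property* (respectively, *triple $P$-property*) if $(x^1,x^2,x^3)\mapsto(Mx^1,Mx^2,Mx^3)$ has the Cartesian $P_0$-property (respectively, $P$-property) for the $m$ blocks $\mathcal J_i\times\mathcal J_i\times\mathcal J_i$.

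The triple $P_0$ class contains all block-scaled monotone maps and all block-triangular maps with monotone diagonal blocks. In particular, it contains all the linear test problems of [14]. It also contains $P$-matrices that no scaling makes monotone (Proposition 6.2).

Our results are as follows.

1. Every map with finite handicap satisfies $\kappa_3\le\kappa^*\le Cm^6(1+\kappa_3)^3$, with $C$ absolute (Theorem 3.4). The bound involves neither the entries of $M$ nor the block dimensions. In particular, the triple $P$-property forces $\kappa^*\le Cm^6$.
2. Three is the smallest number for which such an inequality holds. There are $6\times6$ $P$-matrices with $\kappa_2$ arbitrarily small and $\kappa^*$ arbitrarily large (Proposition 6.1).
3. For a Cartesian $P$-map with known modulus $\gamma$, a CHKS Newton algorithm finds the solution to within $\varepsilon$ in a number of iterations polynomial in $r$, $\kappa_3$ and the logarithms of $\|M\|,\|q\|,1/\gamma,1/\varepsilon$ (Theorem 5.1). It needs no weight, no handicap bound and no ellipsoid method.
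4. Under the triple $P_0$-property alone, $\|H\|\le\varepsilon$ is reached in $O(m^{13}\sqrt r\log^2(2+r+\|M\|+\|q\|+1/\varepsilon))$ iterations (Theorem 5.3).

Iterations are counted in exact arithmetic. We treat linear maps only. We do not obtain a polynomial bound for the whole Cartesian $P$ class, which contains the open case of $P$-matrix LCPs.

Several tools come from earlier work. The link between the handicap and the norms of Newton matrices is due to [12], where Rump's cycle theorem [13] is used to scale one Newton matrix at a time. Optimal rescaling through cycles appears for linear programming in [3]. Parallel copies of a matrix are familiar from robust control [1]. The new step here is Lemma 3.3, which passes from any three Newton matrices to all of them at once.

Section 2 collects preliminaries and Section 3 proves the three-vector theorem. Sections 4 and 5 describe and analyze the algorithm. Section 6 gives examples and Section 7 concludes.

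We use the trace inner product. We write $x\succ0$ for $x\in\operatorname{int}\mathcal K$, and $\|x\|_w^2:=\sum_iw_i\|x_i\|^2$, with the same notation for the induced operator norm. The $(i,j)$ block of an operator $A$ is $A^{ij}$. Constants in $O(\cdot)$ are absolute.

## 2 Some Preliminaries

We use the following facts from [7, Chapters II and III]. Let $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. For $x,y\succ0$, the operators $L_x$ and $Q_x$ commute and are self-adjoint positive definite. The operator $Q_x$ maps $\operatorname{int}\mathcal K$ onto itself, and

$$Q_x^{\,s}=Q_{x^s},\quad L_{x^{-1}}=Q_x^{-1}L_x,\quad Q_{Q_xy}=Q_xQ_yQ_x,\quad (Q_xy)^{-1}=Q_x^{-1}y^{-1}.$$

For $x,y\succ0$ and $t>0$, define

$$\delta(x,y,t):=\|t^{-2}Q_{x^{1/2}}y-e\|.$$

Then $\delta^2=t^{-4}\langle y,Q_xy\rangle-2t^{-2}\langle x,y\rangle+\|e\|^2$, and $\langle y,Q_xy\rangle=2\|x\circ y\|^2-\langle x^2,y^2\rangle$. Hence $\delta$ is symmetric in $x$ and $y$. It is also invariant under $(x,y)\mapsto(Q_ux,Q_u^{-1}y)$ for $u\succ0$.

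Let $\mathcal D$ be the set of block-diagonal self-adjoint positive definite operators. For $D\in\mathcal D$ with $M+D$ invertible, the associated *Newton matrix* is

$$\Pi_D:=D^{1/2}(M+D)^{-1}D^{1/2}.$$

If $(M+D)x=D^{1/2}f$ and $\xi=D^{1/2}x$, so that $\xi=\Pi_Df$, then

$$p_i(x)=\langle\xi_i,f_i-\xi_i\rangle\le\tfrac14\|f_i\|^2. \tag{2.1}$$

We also need the elementary fact

$$\langle u,v\rangle>0\ \Longrightarrow\ Eu=v\ \text{ for some self-adjoint positive definite }E. \tag{2.2}$$

One may take $E=vv^T/\langle u,v\rangle+I-uu^T/\|u\|^2$.

Parts (i) and (ii) of the next lemma form a block version, up to constants, of [12, Theorem 1.1].

**Lemma 2.1.**

(i) *If $w$ is $\kappa$-admissible for all $x$, then $M+D$ is invertible and $\|\Pi_D\|_w\le\sqrt{1+4\kappa}$ for every $D\in\mathcal D$.*

(ii) *If $M$ has the Cartesian $P$-property and $\|\Pi_D\|_w\le B$ for every $D\in\mathcal D$, then $w$ is $B^2$-admissible for all $x$.*

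(iii) *If $M$ has modulus $\gamma$, its handicap $\kappa$ satisfies $1+4\kappa\le\|M\|/\gamma$.*

*Proof.* (i) Given $x$, define $f$ and $\xi$ as in (2.1). Condition (1.3) says that $\sum w_ip_i\ge-4\kappa\sum w_ip_i^+$. By (2.1),

$$\|\xi\|_w^2\le\|\xi\|_w\|f\|_w+\kappa\|f\|_w^2.$$

Thus $\|\xi\|_w\le\sqrt{1+4\kappa}\,\|f\|_w$, which gives both claims.

(ii) Each $p_i$ is a nonzero quadratic form. By continuity it suffices to treat $x$ with all $p_i(x)\ne0$. By (2.2), choose $D\in\mathcal D$ with $D_ix_i=\operatorname{sgn}(p_i(x))(Mx)_i$. Then $\|\xi_i\|^2=|p_i(x)|$. Moreover, $f_i=2\xi_i$ if $p_i(x)>0$, and $f_i=0$ otherwise. Hence $\sum w_i|p_i|\le4B^2\sum w_ip_i^+$.

(iii) We have $\sum p_i^-(x)\le\|M\|\|x\|^2\le(\|M\|/\gamma)\sum p_i^+(x)$. □

A *closed walk* of length $k$ is a sequence $\sigma=(i_0,\dots,i_k)$ in $\{1,\dots,m\}$ with $i_k=i_0$. Its $l$th *step* is $(i_{l-1},i_l)$. For a nonnegative $m\times m$ matrix $\Phi$, put $\Phi(\sigma):=\prod_l\Phi_{i_{l-1}i_l}$. The following construction of potentials is classical.

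**Lemma 2.2.** *Let $L,B\ge1$. Suppose that all $\Phi_{ij}\le B$, and that $\Phi(\sigma)\le L^k$ for every closed walk of every length $k$. Then there is $\omega\in[1,B^{m-1}]^m$ with $\Phi_{ij}\omega_j\le L\omega_i$ for all $i,j$.*

*Proof.* Let $\omega_i$ be the supremum of $\prod_l(\Phi_{i_{l-1}i_l}/L)$ over all walks starting at $i$, including the empty walk. Removing a closed subwalk does not decrease this product, so at most $m-1$ steps are needed. Prefixing the step $(i,j)$ to a walk starting at $j$ gives the inequality. □

**Lemma 2.3.** *The triple $P$-property implies the Cartesian $P$-property and $\kappa_3=0$.*

*Proof.* For the first claim take $x^2=x^3=0$. For the second, we may assume that $x^1,x^2,x^3$ are nonzero. Let $0\ne\lambda\in\mathbb R^3_+$. Applying the triple $P$-property to the vectors $\sqrt{\lambda_c}\,x^c$ shows that $\sum_c\lambda_cp_i(x^c)>0$ for some $i$. By Ville's theorem of the alternative, there is $w>0$ with $\sum_iw_ip_i(x^c)>0$ for $c=1,2,3$. □

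## 3 A Three-Vector Bound for the Optimized Handicap

In Lemmas 3.1–3.3 we assume that $M$ has the Cartesian $P$-property, and that any three vectors have a common $\kappa$-admissible weight. Put

$$h:=1+4\kappa,\qquad \Phi_{ij}:=\sup_{D\in\mathcal D}\|\Pi_D^{ij}\|,\qquad B_k:=3\min\{k,m\}^{3/2}\sqrt h.$$

The numbers $\Phi_{ij}$ are finite by Lemma 2.1. Also $\Phi_{ii}\ge1$, since $\Pi_{sI}\to I$ as $s\to\infty$.

We want to bound $\Phi(\sigma)$. The difficulty is that each step of $\sigma$ may need its own $D$. We first treat walks that use only three.

**Lemma 3.1.** *Let $D^1,D^2,D^3\in\mathcal D$, and give each step $l$ of a closed walk of length $k$ a color $c(l)\in\{1,2,3\}$. Then*

$$\prod_{l=1}^k\big\|\Pi_{D^{c(l)}}^{\,i_{l-1}i_l}\big\|\le B_k^{\,k}.$$

*Proof.* A closed walk splits into simple cycles of length at most $\min\{k,m\}$. So we may assume that $i_1,\dots,i_k$ are distinct and that all factors $g_l$ in the product are positive. Let $\lambda$ be their geometric mean. Choose positive numbers $\pi_{i_l}$ with $g_l\pi_{i_l}=\lambda\pi_{i_{l-1}}$, and unit vectors $u_l\in\mathcal J_{i_l}$ attaining the norms $g_l$.

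Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[-1,1]$. Define $f^c$ by $f^c_{i_l}=\theta_l\pi_{i_l}u_l$ when $c(l)=c$, with all other blocks zero. Put $\xi^c=\Pi_{D^c}f^c$.

Once the other $\theta$'s are fixed, $\xi^{c(l)}_{i_{l-1}}$ has the form $\theta_lz+z'$ with $\|z\|=\lambda\pi_{i_{l-1}}$. Its norm is below $\|z\|/(2k)$ with probability at most $1/(2k)$. We can therefore fix the $\theta$'s so that

$$\|\xi^{c(l)}_{i_{l-1}}\|\ge\frac{\lambda}{2k}\,\pi_{i_{l-1}}\qquad(l=1,\dots,k). \tag{3.1}$$

Let $w$ be $\kappa$-admissible for the three vectors $(D^c)^{-1/2}\xi^c$. Let $i=i_{l-1}$ maximize $w_i\pi_i^2$ on the cycle, and put $s=\|\xi^{c(l)}_i\|/\pi_i$. Apply (1.3) and (2.1) to the vector of color $c(l)$. Since $f^{c(l)}$ vanishes off the cycle,

$$w_i\pi_i^2(s^2-s)\le\tfrac14hk\,w_i\pi_i^2.$$

Thus $s\le\frac12(1+\sqrt{1+kh})\le\frac54\sqrt{kh}$. Now (3.1) gives $\lambda\le3k^{3/2}\sqrt h$. □

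Next we bound the effect of an arbitrary change in one block of $D$.

**Lemma 3.2.** *If $D,D'\in\mathcal D$ differ only in a block $v\notin\{i,j\}$, then*

$$\|\Pi_D^{ij}-\Pi_{D'}^{ij}\|\le8\,\Phi_{iv}\Phi_{vj}.$$

*Proof.* Let $f$ and $g$ be unit vectors supported on blocks $j$ and $i$, respectively. Let $o$ denote the blocks other than $v$. The operator $A=(M+D)^{oo}$ is invertible, because $M^{oo}$ has the Cartesian $P$-property. Put

$$G=M^{vv}-M^{vo}A^{-1}M^{ov},\quad b=-M^{vo}A^{-1}D^{1/2}f,\quad a=-(M^{ov})^TA^{-T}D^{1/2}g.$$

None of these depends on $D_v$. Block elimination gives

$$\langle g,\Pi_Df\rangle=\langle D^{1/2}g,A^{-1}D^{1/2}f\rangle+\langle a,(G+D_v)^{-1}b\rangle, \tag{3.2}$$

$$(\Pi_Df)_v=D_v^{1/2}(G+D_v)^{-1}b,\qquad(\Pi_D^Tg)_v=D_v^{1/2}(G^T+D_v)^{-1}a. \tag{3.3}$$

The symmetric part $S$ of $G$ is positive definite. To see this, extend any $x_v\ne0$ by $x_o=-A^{-1}M^{ov}x_v$. Then $p_l(x)=-\langle x_l,D_lx_l\rangle\le0$ for $l\ne v$. The Cartesian $P$-property forces $\langle x_v,Gx_v\rangle=p_v(x)>0$.

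We claim that $\|S^{-1/2}b\|\le2\Phi_{vj}$. Assume $b\ne0$ and put $z=S^{-1}b/2$. Then

$$\langle z,b-Gz\rangle=\tfrac14\|S^{-1/2}b\|^2>0.$$

By (2.2), there is a self-adjoint positive definite $E$ with $(G+E)z=b$. With $E$ in place of $D_v$, the first vector in (3.3) has norm $\frac12\|S^{-1/2}b\|$. This proves the claim. The same argument for $G^T$ gives $\|S^{-1/2}a\|\le2\Phi_{iv}$.

For any $D_v$, the vector $z=(G+D_v)^{-1}b$ satisfies $\langle z,Sz\rangle\le\langle z,b\rangle$. Hence $\|S^{1/2}z\|\le\|S^{-1/2}b\|$, and so $|\langle a,z\rangle|\le4\Phi_{iv}\Phi_{vj}$. This is the only term in (3.2) that depends on $D_v$, and the result follows. □

The next lemma rests on a dichotomy. If two steps that are not neighbors depend on a common block, the walk can be cut at that block into two shorter closed walks. Otherwise, the operators needed by the different steps can be merged into three.

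**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ such that, with $L:=C_0m^2h^{3/2}$, every closed walk $\sigma$ of length $k$ satisfies $\Phi(\sigma)\le L^k$.*

*Proof.* Put $\eta=1/(32m)$. Choose $C_0$ so that

$$(2B_k)^k\le\eta^2L^{k-2}\qquad\text{for all }k\ge3. \tag{3.4}$$

This requires $L\ge2B_k(2B_k/\eta)^{2/(k-2)}$. For $k\le5$ the right side is $O(m^2h^{3/2})$. For $k\ge6$ it is at most

$$6m^{3/2}h^{1/2}\,(192k^{3/2})^{2/(k-2)}\,(m\sqrt h)^{1/2}=O(m^2h).$$

So such a $C_0$ exists.

We prove by induction on $k\ge3$ the stronger estimate

$$\Phi(\sigma)\le\eta^2L^{k-2}. \tag{3.5}$$

This suffices, because a walk of length one or two can be traversed three times. We may assume $\Phi(\sigma)>0$. For each step define

$$S_l:=\{v:\ \Phi_{i_{l-1}v}\Phi_{vi_l}\ge\eta\,\Phi_{i_{l-1}i_l}\}.$$

This set contains $i_{l-1}$ and $i_l$, since all $\Phi_{ii}\ge1$.

*Case 1: some $v$ lies in $S_l\cap S_{l'}$ with $2\le l'-l\le k-2$.* Insert $v$ into both steps. The resulting walk has length $k+2$ and value at least $\eta^2\Phi(\sigma)$. It splits at $v$ into closed walks $\sigma_1,\sigma_2$ of lengths

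$$k_1=l'-l+1,\qquad k_2=k+2-k_1.$$

Both lengths lie in $[3,k-1]$. By induction,

$$\eta^2\Phi(\sigma)\le\Phi(\sigma_1)\Phi(\sigma_2)\le\eta^4L^{k_1+k_2-4}=\eta^4L^{k-2},$$

which is (3.5).

*Case 2: only cyclically neighboring steps have intersecting sets $S_l$.* This case always applies when $k=3$. Color the steps with three colors so that neighbors have different colors. For each $l$, choose $E^l\in\mathcal D$ with

$$\|\Pi_{E^l}^{\,i_{l-1}i_l}\|\ge\tfrac34\Phi_{i_{l-1}i_l}.$$

The sets $S_l$ belonging to one color $c$ are pairwise disjoint. Hence there is $D^c\in\mathcal D$ that agrees with $E^l$ on the blocks in $S_l$ for every step $l$ of color $c$.

Pass from $E^l$ to $D^{c(l)}$ one block at a time. Only blocks outside $S_l$ change, so Lemma 3.2 gives

$$\|\Pi_{D^{c(l)}}^{\,i_{l-1}i_l}\|\ge\big(\tfrac34-8m\eta\big)\Phi_{i_{l-1}i_l}=\tfrac12\Phi_{i_{l-1}i_l}.$$

By Lemma 3.1, $\Phi(\sigma)\le(2B_k)^k$. Now (3.4) gives (3.5). □

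**Theorem 3.4.** *There is an absolute constant $C$ such that every linear map with $m$ blocks and finite handicap satisfies*

$$\kappa_3\le\kappa^*\le Cm^6(1+\kappa_3)^3.$$

*Proof.* The first inequality is immediate. Let $\kappa_0$ be the handicap of $M$, fix $\kappa>\kappa_3$, and let $L$ be as in Lemma 3.3.

For $s>0$, replacing $M$ by $M+sI$ does not decrease any $p_i(x)$. It therefore preserves every instance of (1.3). The map $M+sI$ also has the Cartesian $P$-property. Otherwise, some $x\ne0$ would satisfy $p_i(x)\le-s\|x_i\|^2$ for all $i$, contradicting the finiteness of $\kappa_0$.

Apply Lemmas 3.3 and 2.2 to $M+sI$. By Lemma 2.1(i), we may take $B=\sqrt{1+4\kappa_0}$. We obtain $\omega\in[1,B^{m-1}]^m$ with

$$\|\Pi_D^{ij}\|\,\omega_j\le L\omega_i\qquad\text{for all }D,i,j.$$

For $w_i=\omega_i^{-2}$ this gives $\|\Pi_D\|_w\le mL$. By Lemma 2.1(ii), $w$ is $(mL)^2$-admissible for all $x$ with respect to $M+sI$.

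As $s\downarrow0$, these weights stay in a fixed compact subset of $\mathbb R^m_{++}$. Any limit point is $(mL)^2$-admissible for all $x$ with respect to $M$. Thus $\kappa^*\le C_0^2m^6(1+4\kappa)^3$. Let $\kappa\downarrow\kappa_3$. □

For the ordinary LCP, the matrices with finite handicap are exactly the sufficient matrices [15]. For rational data with a sufficient matrix, [5, Theorem 1.5] finds a solution or a certificate of infeasibility in time polynomial in the encoding length and $\kappa^*$. Together with Lemma 2.3, this yields the following consequences.

**Corollary 3.5.**

(i) *Every map with the triple $P$-property has $\kappa^*\le Cm^6$.*

(ii) *Rational LCPs with sufficient matrices can be solved in time polynomial in the encoding length and $\kappa_3$. In particular, rational LCPs with the triple $P$-property can be solved exactly in polynomial time.*

## 4 The Algorithm

The proof of Theorem 3.4 does not compute a weight. In this section we assume that $M$ has modulus $\gamma>0$, and we construct an algorithm that finds the weights it needs.

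To obtain a starting point, we border the problem as in [9]. Put $R:=1+\|q\|/\gamma$. On the algebra with the $m$ blocks $\mathcal J_i\times\mathcal J_i$, define

$$X=(x,u),\qquad \tilde MX=(Mx+u,\,-x),\qquad Y=\tilde MX+(q,Re). \tag{4.1}$$

Since $\langle X_i,(\tilde MX)_i\rangle=p_i(x)$, the maps $\tilde M$ and $M$ have the same admissible weights. From now on, $\Pi_D$ denotes the Newton matrix of $\tilde M$. It exists by Lemma 2.1.

Each block has its own smoothing parameter $t_i>0$. Let

$$W_i=\sqrt{(X_i-Y_i)^2+4t_i^2e},\qquad S=\tfrac12(W-X-Y),\qquad\hat X=X+S,\qquad\hat Y=Y+S.$$

Thus $-2S$ is the CHKS function, $\hat X,\hat Y\succ0$, and $\hat Y_i=t_i^2\hat X_i^{-1}$. The Newton equation for the CHKS function is

$$\Delta X+\Delta Y-L_W^{-1}L_{X-Y}(\Delta X-\Delta Y)=2S.$$

We have $W=\hat X+\hat Y$ and $X-Y=\hat X-\hat Y$. So the equation is equivalent to $L_{\hat Y}(\Delta X-S)+L_{\hat X}(\Delta Y-S)=0$. Together with the linear constraint, the Newton system becomes

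$$\Delta Y=\tilde M\Delta X,\qquad \Delta Y-S=-D(\Delta X-S),\qquad D_i:=t_i^2Q_{\hat X_i}^{-1}. \tag{4.2}$$

**Algorithm 4.1** (A smoothing algorithm with learned block weights).

*Step 0:* Choose $\varepsilon\in(0,1)$. Set $\bar\omega:=(\|M\|/\gamma)^{m/2}$, $K:=1$ and $\omega:=(1,\dots,1)$.

*Step 1:* Set
$$\beta:=\frac1{200m^2K^2},\qquad \theta:=\frac{\beta}{4\sqrt r},\qquad x:=\frac R2e,\qquad \tau:=1+\frac{R\|Mx+q\|}{\beta}.$$
Set $t_i^2:=\tau\omega_i^2$ and $u_i:=(2t_i^2/R)e_i$. Define $X,Y$ by (4.1).

*Step 2:* If $\max_it_i^2\le\gamma\varepsilon^2/(3r)$, stop and return $x$.

*Step 3:* Compute $D$ in (4.2) and $\Pi_D$. If
$$\|\Pi_D^{ij}\|\,\omega_j\le2K\omega_i\qquad\text{for all }i,j, \tag{4.3}$$
go to Step 4. Otherwise, choose a violating pair $(i,j)$ and double $\omega_i$. If now $\omega_i>\bar\omega$, double $K$ and reset $\omega:=(1,\dots,1)$. Go to Step 1.

*Step 4:* Solve (4.2) and set $(X,Y):=(X+\Delta X,Y+\Delta Y)$. Divide every $t_i^2$ by $1+\theta$. Go to Step 2.

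**Remark 4.2.** (i) An *iteration* is one visit to Step 3. It requires one inversion of $\tilde M+D$ and the block norms in (4.3). A *run* is the part of the computation from one visit to Step 1 until the next visit or termination.

(ii) Step 3 is a shortest-path relaxation for the potentials of Lemma 2.2. It uses only Newton matrices that the algorithm actually meets.

(iii) Taking CHKS steps while keeping the iterates interior goes back to [17].

**Lemma 4.3.** *If $X_i,Y_i\succ0$ and $\delta:=\delta(X_i,Y_i,t_i)\le1/4$, then*

$$\|D_i^{1/2}S_i\|\le2\delta t_i,\qquad\|D_i^{-1/2}S_i\|\le2\delta t_i.$$

*Proof.* We drop the index $i$. Let $v=Q_{X^{-1/2}}S$, with eigenvalues $\lambda_j$. Then $\hat X=Q_{X^{1/2}}(e+v)$, so $\lambda_j>-1$. Since $t^2\hat X^{-1}=Y+S$,

$$t^2(X^{-1}-\hat X^{-1})=(t^2X^{-1}-Y)-S.$$

Take the inner product with $S$ and discard the term $-\|S\|^2$. This gives

$$\frac{\|v\|^2}{1+\|v\|}\le\sum_j\frac{\lambda_j^2}{1+\lambda_j}\le\delta\|v\|.$$

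Hence $\|v\|\le\delta/(1-\delta)$. By the symmetry of $\delta(\cdot,\cdot,1)$,

$$t^{-1}\|D^{1/2}S\|=\delta(\hat X^{-1},X,1)=\delta(X,\hat X^{-1},1)=\|(e+v)^{-1}-e\|\le\frac{\|v\|}{1-\|v\|}\le2\delta.$$

Exchanging $X$ and $Y$ preserves $S$ and $\delta$, and replaces $D$ by $D^{-1}$. This gives the second estimate. □

**Theorem 4.4.** *Algorithm 4.1 is well defined. At every visit to Step 2, equation (4.1) holds, $X,Y\succ0$, and $\delta(X_i,Y_i,t_i)\le\beta$ for all $i$.*

*Proof.* After Step 1 we have $X\succ0$ and

$$\|t_i^{-2}Q_{X_i^{1/2}}Y_i-e\|=\frac{R\|(Mx+q)_i\|}{2t_i^2}\le\beta.$$

In particular, $Y\succ0$.

Suppose that the assertion holds before Step 4. By (4.2),

$$D^{1/2}\Delta X=\Pi_D(D^{1/2}+D^{-1/2})S.$$

Put $d_i=t_i^{-1}D_i^{1/2}(\Delta X_i-S_i)$. Since $t_j/t_i=\omega_j/\omega_i$, Lemma 4.3 and (4.3) give

$$\|d_i\|\le8mK\beta+2\beta\le10mK\beta<1.$$

By (4.2), the new iterate is

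$$X_i^+=Q_{\hat X_i^{1/2}}(e+d_i),\qquad Y_i^+=t_i^2\,Q_{\hat X_i^{1/2}}^{-1}(e-d_i).$$

Both components are interior. By the invariance of $\delta$,

$$\delta(X_i^+,Y_i^+,t_i)=\|d_i^2\|\le\|d_i\|^2\le\beta/2.$$

After $t_i$ is reduced, the proximity is at most $(1+\theta)\beta/2+\theta\sqrt{2r}\le\beta$. Equation (4.1) is preserved because $\Delta Y=\tilde M\Delta X$. □

## 5 Complexity of Algorithm 4.1

A linear map with the Cartesian $P$-property is a uniform $P$-function on a product of closed convex sets. Hence (1.1) has a unique solution $(x^*,y^*)$ [6, Proposition 3.5.10].

**Theorem 5.1.** *Suppose that $M$ has the Cartesian $P$-property with modulus $\gamma$, and put*

$$\Lambda:=\log(2+r+\|M\|+\|q\|+1/\gamma+1/\varepsilon).$$

*Algorithm 4.1 returns $x$ with $\|x-x^*\|\le\varepsilon$. The number of iterations is*

$$O\big(m^5\sqrt r\,(1+\kappa^*)\Lambda^2\big),\qquad\text{and hence}\qquad O\big(m^{11}\sqrt r\,(1+\kappa_3)^3\Lambda^2\big).$$

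*Proof.* We first bound $K$. Let $\Phi_{ij}=\sup_D\|\Pi_D^{ij}\|$, now for $\tilde M$. Lemma 2.1 gives $\Phi_{ij}\le\sqrt{\|M\|/\gamma}$. It also gives $\Phi_{ij}\le\sqrt{(1+4\kappa)w_j/w_i}$ whenever $w$ is $\kappa$-admissible for all vectors. Therefore $\Phi(\sigma)\le(1+4\kappa^*)^{k/2}$ for every closed walk of length $k$.

Suppose that $K\ge\sqrt{1+4\kappa^*}$. Lemma 2.2 supplies $\omega^*\in[1,\bar\omega]^m$ with $\Phi_{ij}\omega_j^*\le K\omega_i^*$. The inequality $\omega\le\omega^*$ holds when this value of $K$ is first used. It is preserved, because a violation of (4.3) gives

$$2\omega_i<\Phi_{ij}\omega_j/K\le\omega_i^*.$$

So $K$ is never doubled again. Thus $K\le2\sqrt{1+4\kappa^*}\le2\sqrt{\|M\|/\gamma}$ throughout.

Next we count iterations. For each value of $K$ there are at most $2+m\log_2\bar\omega=O(m^2\Lambda)$ runs. Each run has

$$O\Big(\theta^{-1}\log\Big(2+\frac{3r\tau\bar\omega^2}{\gamma\varepsilon^2}\Big)\Big)=O\big(m^3\sqrt r\,K^2\Lambda\big)$$

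iterations. Summing over $K=1,2,4,\dots$ gives the first bound. Theorem 3.4 gives the second.

It remains to estimate the error. For some $i$,

$$0=\langle x_i^*,y_i^*\rangle\ge\gamma\|x^*\|^2-\|x^*\|\|q\|.$$

Hence $\|x^*\|\le R$ and $Re-x^*\in\mathcal K$. At termination, put $y=Mx+q+u$. By Theorem 4.4, the vectors $x,y,u$ lie in $\mathcal K$. For every $i$,

$$\begin{aligned}p_i(x-x^*)&=\langle x_i-x_i^*,\,y_i-u_i-y_i^*\rangle\\&\le\langle x_i,y_i\rangle+\langle u_i,Re_i-x_i\rangle\\&=\langle X_i,Y_i\rangle\le(2r+\sqrt{2r}\,\beta)t_i^2\le\gamma\varepsilon^2.\end{aligned}$$

The definition of $\gamma$ now gives $\|x-x^*\|\le\varepsilon$. □

We turn to $P_0$-maps and use the regularization contained in the function $\phi$ of [14]; compare also [8]. For $0<\mu\le1/2$, put

$$a=(1-\mu)x+\mu y,\qquad b=\mu x+(1-\mu)y. \tag{5.1}$$

Then $\phi(\mu,x,y)=a+b-\sqrt{(a-b)^2+4\mu^2e}$. Define

$$N=(1-\mu)I+\mu M,\qquad\rho=\frac{\mu}{4\sqrt m\,(1+\|M\|)},\qquad\gamma_\mu=\frac{\mu\rho^{2m}}{4m(1+\|M\|)^2}.$$

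**Lemma 5.2.** *Suppose that $M$ has the triple $P_0$-property. Then $N$ is invertible, and*

$$M_\mu:=(\mu I+(1-\mu)M)N^{-1}$$

*has the triple $P$-property. Moreover, $\gamma_\mu$ is a modulus of $M_\mu$, and $\|M_\mu\|\le1/\gamma_\mu$.*

*Proof.* Let $x\neq0$ and take $y=Mx$ in (5.1). Then

$$\langle a_i,b_i\rangle=\mu(1-\mu)(\|x_i\|^2+\|y_i\|^2)+((1-\mu)^2+\mu^2)\,p_i(x). \tag{5.2}$$

Order the block norms of $x$ as $n_1\ge\dots\ge n_m$, and put $n_{m+1}=0$. Let $k$ be the first index with $n_{k+1}\le\rho n_k$. Then $n_k\ge\rho^m\|x\|/\sqrt m$. Let $x'$ keep the $k$ largest blocks of $x$ and be zero elsewhere, so that $\|x-x'\|\le\sqrt m\,\rho n_k$.

The map $M$ has the Cartesian $P_0$-property. Hence one of the retained blocks has $p_i(x')\ge0$. For that block,

$$p_i(x)\ge-\|x_i\|\,\|M\|\sqrt m\,\rho n_k\ge-\tfrac\mu4\|x_i\|^2.$$

Since $\|a\|,\|b\|\le(1+\|M\|)\|x\|$, equation (5.2) yields

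$$\langle a_i,b_i\rangle\ge\tfrac\mu4\|x_i\|^2\ge\gamma_\mu(1+\|M\|)^2\|x\|^2\ge\gamma_\mu\max\{\|a\|^2,\|b\|^2\}.$$

Thus $a=Nx\ne0$, so $N$ is invertible. The same estimate shows that $\gamma_\mu$ is a modulus of $M_\mu$ and that $\|b\|\le\|a\|/\gamma_\mu$.

Finally, sum (5.2) over three vectors that are not all zero. At the block supplied by the triple $P_0$-property, the sum is positive. □

**Theorem 5.3.** *Suppose that $M$ has the triple $P_0$-property. For every $q\in\mathcal J$ and $\varepsilon\in(0,1)$, one application of Algorithm 4.1 to a regularized problem produces $(\mu,x,y)$ with*

$$y=Mx+q,\qquad \|H(\mu,x,y)\|\le\varepsilon.$$

*The number of iterations is*

$$O\big(m^{13}\sqrt r\,\log^2(2+r+\|M\|+\|q\|+1/\varepsilon)\big).$$

*Proof.* Take $\mu=\varepsilon/(8\sqrt r)$ and $q_\mu=(1-\mu)q-\mu M_\mu q$. Apply Algorithm 4.1 to $(M_\mu,q_\mu)$, with modulus $\gamma_\mu$ and accuracy $\gamma_\mu\varepsilon/16$.

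By Lemmas 5.2 and 2.3, $\kappa_3(M_\mu)=0$. The quantity $\Lambda$ in Theorem 5.1 is

$$O\big(m\log(2+r+\|M\|+\|q\|+1/\varepsilon)\big).$$

This proves the iteration bound.

Let $a$ be the output. Put

$$b=M_\mu a+q_\mu,\qquad x=N^{-1}(a-\mu q),\qquad y=Mx+q.$$

Then (5.1) holds. Let $(a^*,b^*)$ solve the regularized problem. Since $1+\|M_\mu\|\le2/\gamma_\mu$,

$$\|a-a^*\|+\|b-b^*\|\le\varepsilon/8.$$

Complementarity gives $a^*+b^*=|a^*-b^*|$. The map $z\mapsto|z|$ is nonexpansive, being twice the projection onto $\mathcal K$ minus the identity. Also, $\|\sqrt{z^2+4\mu^2e}-|z|\|\le2\mu\sqrt r$. Hence

$$\|\phi(\mu,x,y)\|\le\varepsilon/4+2\mu\sqrt r=\varepsilon/2.$$

Since $\ln(1+\mu)\le\varepsilon/8$, we obtain $\|H(\mu,x,y)\|\le\varepsilon$. □

**Remark 5.4.** By continuity of $H$, every accumulation point of the outputs as $\varepsilon\downarrow0$ gives a solution of (1.1). A small residual does not by itself certify that a solution exists.

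## 6 Examples

### 6.1 Two vectors are not enough

**Proposition 6.1.** *For every $\kappa>0$ and $g\ge2$, there is a $6\times6$ $P$-matrix with $\kappa_2\le\kappa$ and $1+4\kappa_3\ge g^2/4$.*

*Proof.* Index the coordinates by $l\pm$ with $l\in\mathbb Z/3\mathbb Z$, and put $s=\kappa/((1+2\kappa)g^3)$. Define $M$ by

$$x_{l\pm}=\tfrac12(a_l\pm sb_l),\qquad(Mx)_{l\pm}=a_l\pm c_l/s,\qquad c_l:=b_l-ga_{l-1}.$$

Then

$$2p_{l\pm}=a_l^2+b_lc_l\pm n_l,\qquad n_l:=a_l(c_l/s+sb_l).$$

Put $E_l=\sum_\pm(p_{l\pm}+4\kappa p_{l\pm}^+)$. A weight with $w_{l+}=w_{l-}=w_l$ is $\kappa$-admissible exactly when $\sum_lw_lE_l\ge0$. We have

$$E_l\ge a_l^2+b_lc_l\ge-\tfrac14g^2a_{l-1}^2. \tag{6.1}$$

We claim that

$$E_l<\tfrac12a_l^2\ \Longrightarrow\ |a_l|\le g^{-2}|a_{l-1}|. \tag{6.2}$$

The hypothesis gives $b_lc_l<-a_l^2/2$, and hence $|b_l|\le g|a_{l-1}|$. Since $E_l\ge(1+2\kappa)(a_l^2+b_lc_l)+2\kappa|n_l|$, it also gives

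$$2\kappa|n_l|<(1+2\kappa)|b_lc_l|.$$

If $|c_l|\le2s^2|b_l|$, then $|a_l|\le2s|b_l|$. Otherwise $|n_l|\ge|a_lc_l|/(2s)$, and so $|a_l|\le s(2+1/\kappa)|b_l|$. In both cases $|a_l|\le g^{-3}|b_l|$, which proves (6.2).

Let $w^j$ be the weight with $(w_j,w_{j+1},w_{j+2})=(1,g^{-2},g^{-4})$. We show that at least two of these three weights are admissible for any given $x$. If $a=0$, all three are, by (6.1). Otherwise, normalize so that $|a_l|=1$ is largest. By (6.2), $E_l\ge1/2$. There are two cases.

- If $E_{l+1}\ge a_{l+1}^2/2$, then $E_{l+1}+g^{-2}E_{l+2}\ge0$ by (6.1). So $w^l$ and $w^{l+1}$ are admissible.
- Otherwise $|a_{l+1}|\le g^{-2}$. By (6.1), $E_l+g^{-2}E_{l+1}\ge1/4$ and $E_{l+2}\ge-g^{-2}/4$. So $w^l$ and $w^{l-1}$ are admissible.

Any two vectors therefore share an admissible weight, and $\kappa_2\le\kappa$.

If all $p_{l\pm}\le0$, then all $E_l\le0$. This forces $a=0$, and then $b=0$ by (6.1). So $M$ is a $P$-matrix.

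Finally, for each $l$ consider the vector with $a_l=1$, $b_{l+1}=g/2$ and all other $a_j,b_j$ zero. Its nonzero products are $p_{l\pm}=1/2$ and $p_{(l+1)\pm}=-g^2/8$. A weight that is $\kappa'$-admissible for these three vectors satisfies

$$\tfrac14g^2\,(w_{(l+1)+}+w_{(l+1)-})\le(1+4\kappa')(w_{l+}+w_{l-})\qquad\text{for each }l.$$

Summing over $l$ gives $1+4\kappa'\ge g^2/4$. □

### 6.2 The triple property is weaker than scaled monotonicity

**Proposition 6.2.** *There is a $12\times12$ matrix with the triple $P$-property that no positive diagonal scaling makes monotone.*

*Proof.* Let $U$ be the $12\times4$ matrix with rows $(e_j\pm e_k)^T/\sqrt6$ for $1\le j<k\le4$, where the $e_j$ are the standard basis vectors. Then $U^TU=I$. Let $Z$ be the cyclic shift on $\mathbb R^{12}$, and put $T_0=ZUU^T$.

Suppose that a $12\times3$ matrix $V$ satisfies $\|(T_0V)_i\|\ge\|V_i\|$ for every row $i$. Since $T_0$ is a contraction, all these inequalities are equalities. Thus $V=UA$ for some $4\times3$ matrix $A$, and all rows of $V$ have the same norm. So the numbers $(e_j\pm e_k)^TAA^T(e_j\pm e_k)$ coincide, which makes $AA^T$ a multiple of $I_4$. Its rank is at most three, and therefore $V=0$.

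By compactness, the same conclusion holds for $T=\lambda T_0$ with some $\lambda>1$. In particular, $I+T$ is invertible. Put $M=(I-T)(I+T)^{-1}$. For $x=v+Tv$,

$$p_i(x)=v_i^2-(Tv)_i^2.$$

Hence $M$ has the triple $P$-property. When $v$ runs through the four columns of $U$, the values $p_i$ sum to $(1-\lambda^2)/3<0$ for every $i$. So no weight is $0$-admissible for all four vectors. □

### 6.3 Finite handicap cannot be omitted

Call $M$ *Cartesian column sufficient* if the inequalities $p_i(x)\le0$ for all $i$ imply $p_i(x)=0$ for all $i$. For scalar blocks, Väliaho's theorem [15] says that the handicap is finite whenever $M$ and $M^T$ are column sufficient. The next example shows that this fails for larger blocks. It also shows that the hypothesis of Theorem 3.4 is needed.

**Proposition 6.3.** *There is a map on $\mathbb R^2\times\mathbb R^2\times\mathbb R$ such that $M$ and $M^T$ are Cartesian column sufficient and $\kappa_k=0$ for every $k$, but $\kappa^*=\infty$.*

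*Proof.* In coordinates $(v,c,a,b,z)$, define

$$x=\big((v+c,\,a),\ (2c-v,\,b),\ z\big),\qquad Mx=\big((v-c,\,b),\ (2c+v,\,b-a),\ z+v\big).$$

Then

$$p_1=v^2-c^2+ab,\qquad p_1+p_2=3c^2+b^2,\qquad p_3=z(z+v).$$

If all $p_i\le0$, we obtain in turn $b=c=0$, $v=0$ and $z=0$. So all $p_i$ vanish. For $M^T$, the third product is $z^2$. When $z=0$, the first two products have a nonnegative sum. Hence both maps are Cartesian column sufficient.

For $w=(1+\alpha,1,\alpha)$,

$$\sum_iw_ip_i=3c^2+b^2+\alpha(p_1+p_3).$$

If $(b,c)\ne0$, this is positive for all small $\alpha>0$. If $b=c=0$, it equals $\alpha(v^2+vz+z^2)\ge0$. Thus $\kappa_k=0$ for every $k$.

Now take $v=1$, $c=0$, $a=-1/b$ and $z=-1/2$. Then $(p_1,p_2,p_3)=(0,b^2,-1/4)$. Letting $b\to0$ shows that $\kappa^*=\infty$. □

## 7 Conclusions

For maps with finite handicap, the sequence $\kappa_1\le\kappa_2\le\kappa_3\le\cdots$ controls $\kappa^*$ polynomially from its third term onward, and not before. As a result, the Cartesian $P_0$-condition, imposed on three copies of a linear map, gives a smoothing Newton method a polynomial bound for reducing the residual (1.2) over every symmetric cone.

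Two questions remain. First, the exponents of $m$ have not been optimized, and we do not know whether the cube in Theorem 3.4 is necessary. Second, Proposition 6.1 makes $\kappa_2$ arbitrarily small but not zero. We have not determined whether the exact Cartesian $P$-property for two copies already bounds $\kappa^*$ by a polynomial in $m$.
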